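\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\congest}{\textsc{Congest}\xspace}
\newcommand{\clique}{\textsc{Congested Clique}\xspace}
\newcommand{\cover}{\texttt{COVER}\xspace}
\newcommand{\balance}{\texttt{BALANCE}\xspace}

\title{A Short Proof of Deterministic Near-Optimal\\ Distributed Clique Listing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel, Leitersdorf, and Vulakh [PODC 2022] proved that, for every
constant $p\ge 3$, the $p$-cliques of an $n$-vertex network can be listed
deterministically in $n^{1-2/p+o(1)}$ rounds of \congest. Their proof builds
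partition trees by simulating streaming algorithms, and has separate
algorithms for $p=3$, $p=4$, and $p\ge5$.

We give a short proof of the same theorem, with one algorithm for all $p$.
It relies on the same two primitives, the expander decomposition and routing
of Chang and Saranurak [FOCS 2020]. The partition trees and their construction
are replaced by $O(\log n)$ vertex colorings that do not depend on the graph,
and $O(1)$ rounds of communication between neighbors. The colorings exist by a
counting argument and are found by exhaustive local computation, which is free
in the model.
\end{abstract}

\section{Introduction}\label{sec:intro}

Clique listing is a basic test of what a network can learn about itself over
links of small bandwidth. In the \congest model, the $n$ vertices of a graph
communicate in rounds, sending $O(\log n)$ bits over each edge per round. Every
copy of the $p$-clique $K_p$ must be output by at least one vertex.

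The task requires $\tilde\Omega(n^{1-2/p})$ rounds~\cite{IL17,PRS18,FGKO18},
and randomized algorithms meet this bound up to polylogarithmic
factors~\cite{CPSZ21,CCGL21}. Censor-Hillel, Leitersdorf, and
Vulakh~\cite{CLV22} came within a factor of $n^{o(1)}$ deterministically.
Chang, Huang, and Su~\cite{CHS24} later made this factor polylogarithmic, by
running the algorithm of~\cite{CLV22} with a faster routing scheme. To our
knowledge, the argument of~\cite{CLV22} remains the only one for the
deterministic bound. Most of it is spent on building a structure that divides
the work evenly, which raises a question.

\begin{tcolorbox}
Can deterministic clique listing balance its load without computing any
partition that depends on the input graph?
\end{tcolorbox}

We show that it can, and obtain a short proof of the main theorem
of~\cite{CLV22}.

\begin{theorem}\label{thm:main}
For every constant $p\ge3$, all copies of $K_p$ in an $n$-vertex network can be
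listed deterministically in $n^{1-2/p+o(1)}$ rounds of \congest.
\end{theorem}

The main new ingredient is a \emph{balanced cover}. This is a family of
$O(\log n)$ subgraphs, each spread evenly by a coloring fixed in advance, such
that every clique without a low-degree vertex lies in one of them. The proof
uses no lemma of~\cite{CLV22}. Apart from textbook facts, it cites only the two
primitives of Chang and Saranurak~\cite{CS20} on which~\cite{CLV22} also rests.

\subsection{Background and Challenges}

Near-optimal listing algorithms follow the framework of Chang, Pettie,
Saranurak, and Zhang~\cite{CPSZ21}. The graph is decomposed into clusters of
high conductance, in which messages can be routed quickly. Each cluster lists
the cliques through most of its edges, these edges are deleted, and the process
repeats. Two difficulties arise.

\paragraph{Balancing the load.}
Following Dolev, Lenzen, and Peled~\cite{DLP12}, one colors the vertices with
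$b\approx n^{1/p}$ colors and assigns each $p$-tuple of colors to a vertex,
which collects the edges among those colors. This is fast if every pair of
colors spans about a $1/b^2$ fraction of the edges, and randomized algorithms
achieve that with a random coloring. The deterministic substitute
in~\cite{CLV22} is the partition tree of~\cite{CFG20}, a hierarchy of
polynomially many partitions adapted to the graph. Two variants of it are
needed, and they are built through a general simulation of partial-pass
streaming algorithms.

\paragraph{Edges outside the cluster.}
For $p\ge4$, a clique through a cluster edge can have another edge entirely
outside the cluster. Eden et al.~\cite{EFF19} import such edges by classifying
outside vertices as heavy or light. Censor-Hillel, Chang, Le Gall, and
Leitersdorf~\cite{CCGL21} refine this, and postpone the edges between
\emph{bad} cluster vertices, those with many light neighbors. Their bound on
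the number of postponed edges needs $p\ge5$. For $K_4$, both~\cite{CCGL21}
and~\cite{CLV22} therefore use a further algorithm, with recursive
decompositions and exchanges between pairs of clusters.

\subsection{Our Approach}

\paragraph{Local balance gives global balance.}
Suppose that a coloring with classes $V_1,\dots,V_b$ splits every neighborhood
evenly. The number of edges from $V_i$ to $V_j$ is then about $\Vol(V_i)/b$,
where $\Vol$ is the sum of degrees. Counting edges from their other end gives
\[
  \Vol(V_i)=\sum_{w}|N(w)\cap V_i|\approx 2|E|/b .
\]
Hence each pair of colors spans $O(|E|/b^2)$ edges. The global property thus
follows from one that each vertex can check alone.

\paragraph{Colorings fixed in advance.}
No fixed coloring splits every possible neighborhood evenly. We fix
$O(\log n)$ colorings instead, and for each of them let every vertex ignore
enough neighbors to make the rest evenly split. The colorings can be chosen so
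that each neighbor is ignored in only a small fraction of them. A clique has
constantly many edges, so it survives in some coloring. We run the algorithm
once per coloring.

\paragraph{One algorithm for all clique sizes.}
We assign the color tuples in lexicographic order. The tuples of a vertex then
share their outside edges, so one coloring serves both inside and outside the
cluster. We import outside edges essentially as in~\cite{CCGL21}, but count the
postponed edges more tightly, using the fact that different clusters have
disjoint sets of bad vertices. This count also covers $p=4$. For $p=3$ the
import is simply skipped.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} states the two primitives. Section~\ref{sec:cover}
constructs balanced covers, and Section~\ref{sec:cluster} uses them to list
cliques in one cluster. Section~\ref{sec:main} proves Theorem~\ref{thm:main}.

\subsection{Further Related Work}

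\textbf{Clique listing.}
The first sublinear \congest algorithms are due to~\cite{IL17} for triangles,
to~\cite{EFF19} for $p=4,5$, and to~\cite{CGL20} for larger $p$. Chang and
Saranurak~\cite{CS20} used their primitives to list triangles deterministically
in $n^{2/3+o(1)}$ rounds. See~\cite{C21} for a survey. Besides the ideas
credited above, we borrow the following. Vertices with most of their edges
outside their cluster are set aside as in~\cite{CPSZ21,CS20}. Comparing cluster
degrees with the global average degree, and spreading data by doubling, come
from~\cite{CCGL21}. Giving all the work to one degree class appears in Ben
Basat et al.~\cite{BCC25}.

\medskip\noindent
\textbf{Deterministic hashing.}
Replacing a random hash function by logarithmically many fixed ones that form
an expander goes back to Upfal and Wigderson~\cite{UW87}.
Lemma~\ref{lem:colorings} is a standard consequence of lossless expansion, of
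the kind used in one-probe data structures~\cite{BMRV02,OP02}. We include its
proof and claim no novelty for it. In external memory, Pagh and
Silvestri~\cite{PS14} derandomize a coloring for triangle enumeration by
choosing its bits greedily, so their coloring depends on the graph.

\section{Preliminaries}\label{sec:prelim}

\textbf{Model and notation.}
We identify vertices with their distinct identifiers in $[U]=\{1,\dots,U\}$,
where $U=n^{O(1)}$. As usual, $n$ and $U$ are known and local computation is
unrestricted. We may assume $n\ge p$, and hidden constants may depend on $p$.
Set $b=\lceil n^{1/p}\rceil$ and $T=b^{p-2}$. Then $T=\Theta(n^{1-2/p})$, and
\begin{equation}\label{eq:params}
  b\le T,\qquad n\le b^p=Tb^2,\qquad\text{and}\qquad n\le T^2\ \text{ if } p\ge4 .
\end{equation}

The algorithm deletes edges as it runs. We write $G=(V,E)$ for the current
graph, and $N(v)$, $\deg(v)$, and $\Vol(S)=\sum_{v\in S}\deg(v)$ refer to it.
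For a vertex set $W$, let $\deg_W(v)=|N(v)\cap W|$. For a subgraph
$C=(V_C,E_C)$, let $\deg_C(v)$ be the number of edges of $E_C$ at $v$.

An edge $uw$ has two \emph{arcs}, $(u,w)$ and $(w,u)$. The first vertex of an
arc is its \emph{tail}. A set of arcs \emph{contains} a $p$-clique if it has all
$p(p-1)$ of its arcs. Under a coloring $h$, the \emph{type} of $(u,w)$ is
$(h(u),h(w))$.

\begin{definition}[Conductance, Expander Decomposition]
The \emph{conductance} of a graph is the minimum, over nonempty proper vertex
subsets $S$, of $|E(S,\bar S)|/\min\{\Vol(S),\Vol(\bar S)\}$, with edges and
volumes taken in that graph. A \emph{$\phi$-cluster} is a subgraph of
conductance at least $\phi$. An \emph{$(\epsilon,\phi)$-expander decomposition}
of $G$ is a family of vertex-disjoint $\phi$-clusters such that the set $E_0$
of edges in no cluster has size at most $\epsilon|E|$.
\end{definition}

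\begin{theorem}[Decomposition {\cite[Theorem 1.1]{CS20}}]\label{thm:decomp}
For $0<\epsilon<1$, an $(\epsilon,\phi)$-expander decomposition with
$\phi=\poly(\epsilon)\,2^{-O(\sqrt{\log n\log\log n})}$ can be found
deterministically in $\poly(1/\epsilon)\,2^{O(\sqrt{\log n\log\log n})}$ rounds.
\end{theorem}

\begin{theorem}[Routing {\cite[Theorem 1.2]{CS20}}]\label{thm:route}
Suppose that each vertex $v$ of a $\phi$-cluster $C$ is the source and the
destination of $O(L)\deg_C(v)$ messages of $O(\log n)$ bits, addressed by
identifier. All of them can be delivered deterministically, over the edges of
$C$, in $L\cdot\poly(1/\phi)\,2^{O(\log^{2/3}n\,\log^{1/3}\log n)}$ rounds.
\end{theorem}

We use a constant $\epsilon$, so $\phi=n^{-o(1)}$, and the two primitives take
$n^{o(1)}$ and $L\,n^{o(1)}$ rounds. By ball growing, a $\phi$-cluster has
diameter $O(\phi^{-1}\log n)$; see~\cite[Fact 2.1]{CHS24}. In $n^{o(1)}$ rounds
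a cluster can therefore elect a leader, build a BFS tree, and use the tree to
compute and announce sums or to number a set of its vertices consecutively.

\section{Balanced Covers}\label{sec:cover}

Say that a vertex set $W$ \emph{supports} a vertex set $A$ if
$\deg_W(u)\ge\deg(u)/2$ for every $u\in A$. In particular, $V$ supports $V$.
The following theorem takes the place of partition trees.

\begin{theorem}[Balanced Cover]\label{thm:cover}
There are $R=O(\log n)$ colorings $h_1,\dots,h_R\colon[U]\to[b]$, depending
only on $n$, $U$, and $p$, and a deterministic $O(1)$-round algorithm that
computes arc sets $D_1,\dots,D_R$ of $G$ with the properties below. The tail of
each arc knows which of the sets include it.
\begin{enumerate}
\item \cover: Every $p$-clique whose vertices all have degree at least $b$ is
  contained in some $D_r$.
\item \balance: For every $r$, if $W$ supports $A$, then the number of arcs of
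  $D_r$ with tail in $A$ and any given type under $h_r$ is
  $O\bigl(\Vol(W)/b^2+|W|/b\bigr)$.
\end{enumerate}
\end{theorem}

We first choose the colorings. Let $g=\lceil\log_2U\rceil$ and $R=5p^2g$.

\begin{lemma}\label{lem:colorings}
There are colorings $h_1,\dots,h_R\colon[U]\to[b]$ such that every
$S\subseteq[U]$ has subsets $S_1,\dots,S_R$ satisfying:
\begin{enumerate}
\item[(i)] each element of $S$ is missing from at most $g$ of the subsets;
\item[(ii)] for each $r$, each color of $h_r$ occurs $O(|S|/b+1)$ times on $S_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=2^{-5p^2-2}$, and call a set \emph{small} if it has at most
$\lceil\eta b\rceil$ elements. The \emph{cells} of $x\in[U]$ are the $R$ pairs
$(r,h_r(x))$. We claim that, for some choice of colorings, the elements of
every small set $S$ have at least $(R-g)|S|$ distinct cells in total.

Choose all values $h_r(x)$ independently and uniformly. Fix a small set of size
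$s\ge1$ and reveal its $Rs$ cells one at a time. Whatever has been revealed, the
next cell repeats an earlier one with probability at most $(s-1)/b\le\eta$. The
probability of $gs$ or more repeats is therefore at most
\[
  \binom{Rs}{gs}\eta^{gs}\le 2^{Rs}\eta^{gs}=4^{-gs}\le U^{-2s}.
\]
There are at most $U^s$ sets of size $s$, and $\sum_{s\ge1}U^{-s}<1$. This
proves the claim, and we fix such colorings.

Let $S$ be small. The claim holds for all subsets of $S$, so Hall's theorem,
applied to $R-g$ copies of each element, gives every $x\in S$ exactly $R-g$ of
its cells, with no cell given twice. Put $x$ in $S_r$ if it is given
$(r,h_r(x))$. Then (i) holds, and $h_r$ is injective on $S_r$.

Split a general $S$ into at most $|S|/(\eta b)+1$ small sets, and let $S_r$ be
the union of their $r$-th subsets. Each small set contributes at most one
element of each color to $S_r$, which gives (ii).
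\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Every vertex computes the lexicographically first family satisfying
Lemma~\ref{lem:colorings}, so all agree on the colorings without communicating.
Each vertex $w$ applies the lemma to $N(w)$ and obtains subsets
$N_1(w),\dots,N_R(w)$. It tells each neighbor which of these subsets that
neighbor is in, using $R=O(\log n)$ bits. Call $u$ \emph{$r$-popular} if
$u\in N_r(w)$ for at least $3/4$ of its neighbors $w$, and define
\[
  D_r=\{(u,w):\ \deg(u)\ge b,\ u\text{ is $r$-popular, and } w\in N_r(u)\}.
\]
The tail $u$ can evaluate all three conditions.

For \cover, consider an arc $(u,w)$ with $\deg(u)\ge b$. By (i), the neighbors
of $u$ omit $u$ from their subsets at most $g\deg(u)$ times in total. Each $r$
for which $u$ is not $r$-popular accounts for more than $\deg(u)/4$ omissions,
so there are at most $4g$ such $r$. Also $w\notin N_r(u)$ for at most $g$ values
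of $r$. The arc is thus missing from at most $5g$ of the sets $D_r$. Since
$p(p-1)\cdot5g<R$, some $D_r$ has all arcs of the clique.

For \balance, fix $r$ and a type $(i,j)$. Let $P$ be the set of $r$-popular
vertices of $A$ with color $i$ and degree at least $b$. By (ii), the number of
arcs in question is
\[
  \sum_{u\in P}O\bigl(\deg(u)/b+1\bigr)=O\bigl(\Vol(P)/b\bigr).
\]
At least half of the neighbors of any $u\in P$ lie in $W$, and at most a quarter
omit $u$ from their $r$-th subset. So $u\in N_r(w)$ for at least $\deg(u)/4$
vertices $w\in W$. As $P$ has a single color, (ii) gives
\[
  \Vol(P)\le4\sum_{w\in W}|N_r(w)\cap P|
  =\sum_{w\in W}O\bigl(\deg(w)/b+1\bigr)=O\bigl(\Vol(W)/b+|W|\bigr).
\]
Combining the two estimates proves \balance.
\end{proof}

\section{Listing Inside a Cluster}\label{sec:cluster}

We distinguish the vertices of a cluster that do the work from those whose
cliques are listed.

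\begin{definition}[Active Vertices, Anchors]\label{def:active}
Let $C$ be a cluster and $\delta\ge T$ a threshold. The \emph{active vertices}
and the \emph{anchors} of $C$ are, respectively,
\begin{align*}
  W_C&=\{v\in V_C:\ \deg(v)\ge\delta\text{ and }\deg_C(v)\ge\deg(v)/2\},\\
  A_C&=\{v\in W_C:\ \deg_{W_C}(v)\ge\deg(v)/2\}.
\end{align*}
\end{definition}

If a clique includes two anchors, they already know all of its edges that touch
them. The next lemma takes the remaining edges as an input $Y$. We assume that
Theorem~\ref{thm:cover} has been applied, and that each vertex knows $\delta$
and whether it is active or an anchor.

\begin{lemma}\label{lem:cluster}
Let $C$ be a $\phi$-cluster with $\phi=n^{-o(1)}$, let $\delta\ge T$ satisfy
$|E|=O(n\delta)$, and let $r\in[R]$. Suppose that each arc of a set
$Y\subseteq D_r$ is held by exactly one vertex of $W_C$, and that each
$v\in W_C$ holds $O(T\deg(v))$ of them.

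Then in $T\,n^{o(1)}$ rounds, using only the edges of $C$, the cluster can
deterministically list every $p$-clique $Q$ contained in $D_r$ that has two
vertices $x,y\in A_C$ such that each edge within $Q\setminus\{x,y\}$ has an arc
in $Y$.
\end{lemma}

\begin{proof}
Write $W=W_C$ and $A=A_C$, and use the coloring $h_r$. We may assume that
$A\ne\emptyset$. An anchor has at least $T/2$ neighbors in $W$, each of degree
at least $\delta$, so
\begin{equation}\label{eq:volume}
  T\delta\le2\Vol(W).
\end{equation}
Let $X$ be the set of arcs of $D_r$ with tail in $A$, each held by its tail.
We apply \balance twice.
\begin{itemize}
\item Since $W$ supports $A$ and $|W|\le\Vol(W)/b$, the set $X$ has
  $O(\Vol(W)/b^2)$ arcs of each type.
\item Since $V$ supports $V$ and $\delta\ge b$, the set $Y$ has
  $O(|E|/b^2+n/b)=O(n\delta/b^2)=O(T\delta)$ arcs of each type.
\end{itemize}

\paragraph{Choosing workers.}
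Group the active vertices by degree into the $O(\log n)$ ranges $[d,2d)$ for
$d=\delta,2\delta,4\delta,\dots$. Pick a group of largest volume, with range
$[d,2d)$, and call its $k$ members \emph{workers}. Then
\begin{equation}\label{eq:workers}
  \Vol(W)/k=O(d\log n).
\end{equation}
In $n^{o(1)}$ rounds, the cluster finds this group, announces $k$, and numbers
the workers $1,\dots,k$. For routing, the workers use these numbers as
identifiers, and every other vertex adds $n$ to its identifier.

\paragraph{Assigning tasks.}
A \emph{task} is a tuple in $[b]^p$, and its \emph{prefix} consists of its
first $p-2$ entries. A task \emph{needs} an arc of $X$ if the colors of both
endpoints appear in the task. It needs an arc of $Y$ if both colors appear in
its prefix.

Order the $b^p\ge k$ tasks lexicographically, cut them into $k$ nearly equal
intervals by a fixed rule, and give the $i$-th interval to worker $i$. Each
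worker collects the arcs that its tasks need, and outputs all $p$-cliques
formed by the corresponding edges. This lists every clique $Q$ in the
statement. Indeed, order the vertices of $Q$ with $x$ and $y$ last. Their colors
form a task that needs an arc of every edge of $Q$.

A worker has at most $2b^p/k$ tasks. Each prefix is shared by $b^2$ consecutive
tasks, so the worker has $O(T/k+1)$ distinct prefixes. Each task or prefix
involves at most $p^2$ types. By~\eqref{eq:volume}, \eqref{eq:workers}, and
$\delta\le d$, the number of arcs that a worker needs is
\begin{equation}\label{eq:load}
  O\left(\frac{b^p}{k}\cdot\frac{\Vol(W)}{b^2}
     +\Bigl(\frac Tk+1\Bigr)T\delta\right)
  =O\left(\frac{T\Vol(W)}{k}+T\delta\right)
  =O(Td\log n).
\end{equation}

\paragraph{Delivering the arcs.}
We deliver $X$ and then $Y$ in the same way. Any vertex that sees an arc can
compute, from $h_r$ and $k$, the list $w_1<w_2<\cdots$ of workers that need it.
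The holder sends the arc to $w_1$, and each $w_i$ forwards it to $w_{2i}$ and
$w_{2i+1}$, whenever these workers exist. All arcs advance together, in
$O(\log n)$ stages.

A holder sends each of its arcs at most once. A worker receives each needed arc
once and forwards it at most twice. By~\eqref{eq:load}, every $v\in W$ thus
sends and receives $O(T\deg(v)\log n)$ messages. Since $\deg(v)\le2\deg_C(v)$,
each stage is an instance of Theorem~\ref{thm:route} with $L=O(T\log n)$, and
takes $T\,n^{o(1)}$ rounds.
\end{proof}

\section{Deterministic \texorpdfstring{$K_p$}{Kp} Listing in
\texorpdfstring{$n^{1-2/p+o(1)}$}{Near-Optimal} Rounds}\label{sec:main}

The algorithm runs in phases. At the start of a phase, all vertices know an
upper bound $M\ge|E|$. Set
\[
  \epsilon=1/14\qquad\text{and}\qquad\delta=\max\{T,\ \epsilon M/n\},
\]
so that $\delta\ge T$ and $|E|=O(n\delta)$. A phase has five steps.

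\begin{enumerate}
\item \textbf{Low degrees.} Each vertex $v$ with $\deg(v)<T$ sends $N(v)$ to
  every neighbor $w$, which replies with $N(v)\cap N(w)$. Then $v$ lists all
  $p$-cliques that include it.

\item \textbf{Clusters.} Compute $D_1,\dots,D_R$ by Theorem~\ref{thm:cover} and
  an $(\epsilon,\phi)$-expander decomposition by Theorem~\ref{thm:decomp}. Each
  active vertex sends the identifier of its cluster's leader to its neighbors.
  Every vertex $u$ now knows $N(u)\cap W_C$ for each $C$, and whether it is an
  anchor.

\item \textbf{Light neighbors.} For $p=3$, skip this step and call no vertex
  bad. For $p\ge4$, call $u\in V$ \emph{light for $C$} if
  $\deg_{W_C}(u)<\epsilon\deg(u)/T$, and \emph{heavy for $C$} otherwise. Each
  $x\in A_C$ learns from its neighbors the set $\Lambda(x)$ of those that are
  light for $C$. If $|\Lambda(x)|>T$, then $x$ is \emph{bad}. Otherwise $x$
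  sends $\Lambda(x)$ to every member of $\Lambda(x)$.

\item \textbf{Listing.} For $r=1,\dots,R$, all clusters $C$ in parallel gather
  a set $Y\subseteq D_r$ and apply Lemma~\ref{lem:cluster}. For $p=3$, the set
  $Y$ is empty. For $p\ge4$, it consists of the arcs sent to $W_C$ as follows.
  \begin{itemize}
  \item A vertex $u$ that is heavy for $C$ divides its arcs $(u,w)\in D_r$
    evenly among its neighbors in $W_C$.
  \item A vertex $u$ that is light for $C$ considers each of its arcs
    $(u,w)\in D_r$. If $w$ is in a list $\Lambda(x)$ that $u$ received from
    some $x\in A_C$, then $u$ sends the arc to one such $x$.
  \end{itemize}

\item \textbf{Deletion.} Delete every edge with an endpoint of degree less than
  $T$. Also delete every edge joining two anchors of the same cluster, unless
  both are bad.
\end{enumerate}

The next two lemmas show that a phase loses no clique and that it shrinks the
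bound $M$ by a constant factor.

\begin{lemma}\label{lem:correct}
A phase takes $T\,n^{o(1)}$ rounds and lists every $p$-clique of $G$ that has
an edge deleted in Step~5.
\end{lemma}

\begin{proof}
Steps 1, 3, and 5 take $O(T)$ rounds, and Step 2 takes $n^{o(1)}$ rounds. Fix
$r$ in Step 4. A vertex $u$ sends arcs to a neighbor $v$ only for the one
cluster in which $v$ is active. It sends at most $T/\epsilon$ arcs if it is heavy
for that cluster, and at most $T$ if it is light. Gathering therefore takes
$O(T)$ rounds and leaves $v$ with $O(T\deg(v))$ arcs. No arc is held twice in a
cluster, because only its tail sends it, and at most once per cluster. Hence
Lemma~\ref{lem:cluster} applies. The clusters are disjoint and $R=O(\log n)$, so
Step 4 takes $T\,n^{o(1)}$ rounds.

Let $Q$ be a $p$-clique with a deleted edge. If $Q$ has a vertex of degree less
than $T$, then Step 1 lists it. Otherwise $Q$ is contained in some $D_r$, by
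\cover and $T\ge b$. Moreover, the deleted edge joins anchors $x,y\in A_C$, where
$x$ is not bad. By Lemma~\ref{lem:cluster}, it suffices to show that every edge
$uw$ within $Q\setminus\{x,y\}$ has an arc in the set $Y$ for this $C$ and $r$.

For $p=3$ there is no such edge. For $p\ge4$, if $u$ or $w$ is heavy for $C$,
then it sends its arc of $uw$. If both are light, then both belong to
$\Lambda(x)$. So $u$ receives this list, finds $w$ in it, and sends $(u,w)$.
\end{proof}

\begin{lemma}\label{lem:progress}
At most $(1-\epsilon)M$ edges remain after a phase.
\end{lemma}

\begin{proof}
If at least $\epsilon M$ edges touch vertices of degree less than $T$, we are
done, so assume otherwise. Then at most $\epsilon M$ edges touch vertices of
degree less than $\delta$. This is the assumption if $\delta=T$, and otherwise
it follows from $n\delta=\epsilon M$.

\paragraph{Edges that do not join anchors of one cluster.}
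For $F\subseteq E$, form $F^+$ by adding to $F$ all edges at each vertex that
has more than half of its edges in $F$. Such a vertex adds fewer edges than it
has in $F$, so $|F^+|\le3|F|$.

An edge outside $E_0^+$ lies in a cluster $C$, and each of its endpoints has at
least half of its edges in $C$. Both endpoints are then active, unless one has
degree less than $\delta$. Thus the set $F$ of edges that do not join two
active vertices of one cluster has size at most $3\epsilon M+\epsilon M$.
Likewise, an edge outside $F^+$ has both endpoints in some $W_C$, and each of
them has at least half of its neighbors in $W_C$. So all but
$|F^+|\le12\epsilon M$ edges join two anchors of one cluster.

\paragraph{Edges between bad anchors.}
These exist only for $p\ge4$, when $T^2\ge n$ by~\eqref{eq:params}. Let $B_C$ be
the set of bad anchors of $C$. Then
\[
  T\,|B_C|\le\sum_{x\in A_C}|\Lambda(x)|
  \le\sum_{u\text{ light for }C}\deg_{W_C}(u)
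  \le\frac{\epsilon}{T}\sum_{u\in V}\deg(u)\le\frac{2\epsilon M}{T},
\]
so $|B_C|\le2\epsilon M/n$. The sets $B_C$ are disjoint, and hence the number
of edges inside them is at most
\[
  \sum_C\frac{|B_C|^2}{2}\le\frac{\epsilon M}{n}\sum_C|B_C|\le\epsilon M .
\]
Altogether, at most $13\epsilon M=(1-\epsilon)M$ edges remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run phases $i=0,1,2,\dots$ with $M=(1-\epsilon)^in^2$, until $M<1$. Every step
has a known bound on its duration, so the vertices can follow a common
schedule. By Lemma~\ref{lem:progress} and induction, $M\ge|E|$ always holds, so
no edge is left after $O(\log n)$ phases.

Each $p$-clique of the network is intact at the start of the first phase that
deletes one of its edges, and that phase lists it by Lemma~\ref{lem:correct}.
Only true cliques are output, since a vertex outputs a clique only after
learning all of its edges. The total number of rounds is
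$O(\log n)\cdot T\,n^{o(1)}=n^{1-2/p+o(1)}$.
\end{proof}

\end{document}
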